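\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\epsilon{\varepsilon}
\def\T{{\mathrm T}}
\newcommand{\diag}{\operatorname{diag}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Recurrence Relations and Transforms with\\
Doubly Logarithmic Dependence on the Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give deterministic algorithms for the transforms defined by symmetric
three-term recurrence relations. Let $\ell=\ln\ln(n/\epsilon)$.
Any tridiagonal real symmetric $n\times n$ matrix can be diagonalized in
factored form, with relative backward error $\epsilon$, in
$O(n(\ln n)\ell^3)$ exact real operations. Each product of the computed
eigenvector matrix or its transpose with a vector then costs
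$O(n(\ln n)\ell)$ operations at precision $\epsilon$.
The memory is $O(n\ln n)$ words, and the eigenvalues need not be separated.
If arithmetic is rounded to $O(\ln(n/\epsilon))$ bits, the same holds with
$\ell^5$ and $\ell^4$ in place of $\ell^3$ and $\ell$.
The corresponding factors in Tygert's bounds are $(\ln(1/\epsilon))^3$ and
$(\ln(1/\epsilon))^2$. As a consequence, after precomputation, analysis and
synthesis at the Gaussian nodes of any family of orthonormal polynomials take
$O(n\ln n\ln\ln n)$ exact operations, provided that the precision
(in the quadrature norm) and the relative spacing of the nodes are bounded
below by a fixed power of $1/n$.
\end{abstract}

\section{Introduction}

The Fast Fourier Transform (FFT) evaluates a sum of $n$ cosines on a regular
grid in $O(n\ln n)$ operations. Such a sum is the simplest case of the transform
\begin{equation}\label{transform}
\alpha_j=\sum_{k=0}^{n-1}\beta_k\,p_k(x_j),\qquad j=1,\dots,n,
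\end{equation}
where $p_0,p_1,\dots$ are orthonormal polynomials and $x_1,\dots,x_n$ are the
zeros of $p_n$. Passing from $\beta$ to $\alpha$ is called synthesis, and the
inverse is called analysis. The coefficients of the three-term recurrence for
the polynomials form a tridiagonal real symmetric matrix $T$. Up to a diagonal
scaling, the matrix of~(\ref{transform}) is $U^\T$, where the columns of $U$
are normalized eigenvectors of $T$~\cite{GW}.

Tygert~\cite{Ty} combined this fact with the eigensolver of Gu and
Eisenstat~\cite{GE}. His algorithms use $O(n(\ln n)(\ln(1/\epsilon))^3)$
operations and words to find the eigenvalues to precision $\|T\|\epsilon$,
and $Uv$ and $U^\T v$ to precision $\|T\|\,\|v\|\,\epsilon/\delta_T$.
Here $\delta_T$ is the least distance between two eigenvalues, and small
powers of $n$ are omitted from the precisions.
We replace $\ln(1/\epsilon)$ with
\begin{equation}\label{ell}
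\ell=\ln\ln(n/\epsilon),
\end{equation}
omitting no powers of $n$. The table gives the costs divided by $n\ln n$,
up to constant factors.
\begin{center}\small
\begin{tabular}{lccc}
 & precomputation & each vector & memory\\ \hline
Tygert~\cite{Ty} & $(\ln(1/\epsilon))^3$ & $(\ln(1/\epsilon))^2$
 & $(\ln(1/\epsilon))^3$\\
Theorem~\ref{main} (exact arithmetic) & $\ell^3$ & $\ell$ & $1$\\
Theorem~\ref{finite} ($O(\ln(n/\epsilon))$ bits) & $\ell^5$ & $\ell^4$ & $1$
\end{tabular}
\end{center}
Both theorems bound the backward error, and do not involve $\delta_T$.
Corollary~\ref{forward} derives error bounds in Tygert's form, and
Corollary~\ref{polys} treats~(\ref{transform}).
Since $\delta_T\le2\|T\|/(n-1)$, the bound
$\|T\|\,\|v\|\,\epsilon/\delta_T$ is informative only for
$\epsilon<2/(n-1)$, and in that range $\ell=O(\ln\ln(1/\epsilon))$.

Theorem~\ref{main} comes from two observations.
\begin{enumerate}
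\item Suppose that a vector indexed by eigenvalues is stored as a list of
interpolating polynomials, one for each run of $K$ consecutive eigenvalues,
where $K$ is a power of the number of digits required.
Then a whole level of the divide-and-conquer method can act on the polynomials
directly, in $O(\ln K)$ operations per entry. Interpolation and evaluation are
needed only at the two ends of the transform.
\item Since only $\ln K$ matters, the number of digits can be multiplied by
$\ln n$ at no asymptotic cost. The extra digits let us push the eigenvalues
apart at every level, by amounts too small to affect the preceding level.
This removes the need for deflation, whose rotations of individual entries
do not fit the polynomial representation.
\end{enumerate}

For a comparison with earlier work, take $\epsilon=n^{-c}$.
Multipole methods lead to a cost per vector of
$n(\ln n)\ln(1/\epsilon)$, the figure stated in the report~\cite{TyRep};
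this is of order $n(\ln n)^2$. See~\cite{CR,OX} for later eigensolvers of this
kind. The exact algorithms of~\cite{DHR,PST,BSS} for general recurrences cost
$O(\ln n)$ multiplications of polynomials of degree $n$. That is
$O(n(\ln n)^2)$ with the FFT, and $O(n(\ln n)^{1.997})$ with the recent
convolution algorithms of~\cite{OA,YL}. Theorem~\ref{main} gives
$O(n\ln n\ln\ln n)$. For eigenvalues alone, bounds of the form
$n(\ln n)^{O(1)}$ are proved in~\cite{BP,So}; ours is
$O(n\ln n(\ln\ln n)^3)$. Classical families admit special
algorithms~\cite{AR,BSS2}, which we do not claim to improve.

The closest antecedent of our method is the work of Pan, Reif, and
Tate~\cite{PRT,Re}, who combined multipole expansions with fast polynomial
arithmetic to evaluate Cauchy sums in about $\ell^2$ exact operations per point.
Using their method inside~\cite{GE} suggests a cost of $n(\ln n)\ell^2$ per
vector, although we have not seen this recorded. Our precomputation is a
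rigorous combination of the same kind. The first observation saves a further
factor of $\ell$ for each vector, and Theorem~\ref{finite} shows that the
doubly logarithmic dependence does not require exact arithmetic.
The results are asymptotic and the constants are large.
We do not know whether the last factor of $\ell$ can be removed.

Section~\ref{prelims} collects facts about polynomial arithmetic, rational
interpolation, and arrowhead matrices. Section~\ref{fast} builds the algorithms
from them.

\section{Preliminaries}\label{prelims}

This section puts known tools into the forms needed in Section~\ref{fast}.
An \emph{operation} is a real addition, subtraction, multiplication, division,
square root, or comparison, or a step of indexing. Operations are exact except
where fixed-point arithmetic is specified. We write $\|\cdot\|$ for the
Euclidean norm and its operator norm. Finite sets of real numbers are stored
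in increasing order.

\subsection{Polynomial arithmetic}

For a finite set $X\subset\mathbb R$, let $D_X(t)=\prod_{x\in X}(t-x)$.
For a function or vector $u$ defined on $X$, let $[u]_X$ be the polynomial of
degree less than $|X|$ that agrees with $u$ on $X$. For any polynomial $N$,
\begin{equation}\label{product}
[\varphi N]_X=\bigl([\varphi]_X\,N\bigr)\bmod D_X,
\end{equation}
and Lagrange's formula gives
\begin{equation}\label{lagrange}
\sum_{y\in Y}\frac{u_y}{t-y}=\frac{[D_Y'\,u]_Y(t)}{D_Y(t)}.
\end{equation}
The latter identity underlies the algorithm of Gerasoulis~\cite{Ge} for
Cauchy matrices. The first lemma records the standard costs.

\begin{lemma}\label{standard}
Suppose that $k\ge2$, that $|X|\le k$, and that all polynomials involved have
degree $O(k)$.

Then multiplication and division with remainder take $O(k\ln k)$ operations.
Forming $D_X$, evaluating on $X$, and interpolating on $X$ take
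$O(k(\ln k)^2)$ operations and $O(k\ln k)$ words.
\end{lemma}

\begin{proof}
See Chapters~8--10 of~\cite{GG}.
\end{proof}

The next lemma is used only in Subsection~\ref{short}. It rests on the known
fact (see~\cite{Ki}) that these algorithms lose a number of bits proportional
to the degree. In the lemma, $A$ is any fixed constant, on which the implied
constants may depend.

\begin{lemma}\label{stable}
Suppose that $P\ge2$, $k\le2^P$, and $q\le AP$ are positive integers.
Suppose that at most $k$ numbers $\alpha_i$ and at most $k$ numbers $\beta_j$
lie in $[-2/3,2/3]$, and that $|u_i|\le2^{AP}$.

Then fixed-point arithmetic with $O(P)$ bits yields, with errors at most
$2^{-AP}$,
\begin{enumerate}
\item[(a)] the moments $\sum_iu_i\alpha_i^l$ for $0\le l<q$, in
$O((k+P)(\ln P)^2)$ operations;
\item[(b)] the values at all $\beta_j$ of a polynomial of degree less than $q$
with coefficients bounded by $2^{AP}$, at the same cost;
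\item[(c)] all sums $\sum_iu_i/(1-\alpha_i\beta_j)$, in $O(k(\ln P)^2)$
operations.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the points into batches of at most $P$. For a batch of $\alpha_i$, add
the fractions $u_i/(1-\alpha_it)$ along a balanced tree, obtaining $N/D$.
The Taylor coefficients of $N/D$, summed over the batches, give~(a).
A remainder tree for each batch of $\beta_j$ gives~(b).
For~(c) with $k\le P$, evaluate $N$ and $D$ at the $\beta_j$ and divide,
noting that $|D(\beta_j)|\ge2^{-P}$. For~(c) with $k>P$, truncate the geometric
series after $O(P)$ terms and use~(a) and~(b).
Lemma~\ref{standard} gives the operation counts.

To bound the rounding errors, measure a polynomial by the sum of the absolute
values of its coefficients. With $b$ fractional bits, an FFT product of
polynomials of degree $O(P)$ and size $2^{O(P)}$ has error $2^{O(P)-b}$.
A product of $d$ factors $1-\alpha_it$ or $1-\beta_jt$ has size at most $2^d$.
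Modulo $t^l$, this product and its reciprocal both have size at most
$\binom{d+l}{l}$. Thus the step of Newton's iteration that extends the
reciprocal to $l$ terms magnifies earlier errors by
$O(\binom{P+l}{l}^2)$. The product of these factors over
$l=2,4,8,\dots,O(P)$ is $2^{O(P)}$, because
$\sum_l l\ln(e+eP/l)=O(P)$.
Likewise, at a tree node with $d$ points, forming the denominator, the
numerator, or the remainder magnifies sizes and errors by $2^{O(d)}$,
apart from one overall factor for the size of the data.
The values of $d$ along a path sum to $O(P)$.
Hence all quantities have size $2^{O(P)}$ and error $2^{O(P)-b}$,
and it suffices to take for $b$ a large multiple of $P$.
\end{proof}

\subsection{Rational interpolation in a half-plane}

For real $c$, let $\mathcal H_c$ be the space of real rational functions that
vanish at infinity and have all their poles in $(-\infty,c)$.
Each $F\in\mathcal H_c$ is a Laplace transform,
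$F(t)=\int_0^\infty e^{-ts}\psi(s)\,ds$. We use the Hardy norm
\[
\|F\|_c^2=\int_0^\infty e^{-2cs}\psi(s)^2\,ds
=\frac1{2\pi}\int_{-\infty}^\infty|F(c+is)|^2\,ds,
\]
where the second equality is Plancherel's. The first expression shows that,
for $\sigma>0$, the function $1/(t-c+\sigma)$ has norm $(2\sigma)^{-1/2}$,
and that its inner product with $F$ is $F(c+\sigma)$. It also shows that the
norm decreases with $c$. Thus
\begin{equation}\label{hardy}
|F(x)|\le\frac{\|F\|_c}{\sqrt{2(x-c)}}\quad(x>c),
\qquad \|F\|_{c'}\le\|F\|_c\quad(c'\ge c).
\end{equation}

Given an integer $P\ge5$, we set
\begin{equation}\label{hK}
h=2^{-P},\qquad K=4P(P+5),
\end{equation}
and let $\Sigma$ consist of the $K$ numbers $2^j(1+k/(4P))$, for integers
$-P-1\le j\le3$ and $0\le k<4P$. For $F\in\mathcal H_c$, we define
\begin{equation}\label{projection}
\Pi_cF=\frac{[D_{c-\Sigma}\,F]_{c+\Sigma}}{D_{c-\Sigma}}.
\end{equation}
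This is the combination of the functions $1/(t-c+\sigma)$, $\sigma\in\Sigma$,
that agrees with $F$ on $c+\Sigma$. The following lemma combines a classical
observation of Walsh~\cite{Wa} with a geometric choice of points like
Newman's~\cite{Ne}.

\begin{lemma}\label{walsh}
Suppose that $F\in\mathcal H_c$, and that $G(t)=1/(t-y)$ with
$h/2\le c-y\le16$.

Then $\|\Pi_cF\|_c\le\|F\|_c$ and $\|G-\Pi_cG\|_c\le3^{-4P}h^{-1/2}$.
\end{lemma}

\begin{proof}
Since $F-\Pi_cF$ vanishes on $c+\Sigma$, it is orthogonal to each
$1/(t-c+\sigma)$. So $\Pi_c$ is an orthogonal projection.

Let $Z=D_{c+\Sigma}/D_{c-\Sigma}$ and
$\kappa=D_{c-\Sigma}(y)/D_{c+\Sigma}(y)$. The polynomial
$D_{c-\Sigma}-\kappa D_{c+\Sigma}$ vanishes at $y$. Hence $(1-\kappa Z)G$ is a
polynomial of degree less than $K$ divided by $D_{c-\Sigma}$. It agrees with
$G$ on $c+\Sigma$, so it equals $\Pi_cG$. As $|Z|=1$ on the line
$\operatorname{Re}t=c$,
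\[
\|G-\Pi_cG\|_c=|\kappa|\,\|G\|_c
\le h^{-1/2}\prod_{\sigma\in\Sigma}\frac{|c-y-\sigma|}{c-y+\sigma}.
\]
Every factor is at most $1$. At least $4P$ elements of $\Sigma$ are within a
factor of $2$ of $c-y$, and their factors are at most $1/3$.
\end{proof}

\subsection{Arrowhead matrices}\label{arrow}

In this subsection, $2\le m\le n$, $n\ge10$, and
$0<\gamma\le\eta\le(10n)^{-4}$. We consider the $m\times m$ matrix
\begin{equation}\label{H}
H=\begin{pmatrix}a&z^\T\\ z&\diag(d_1,\dots,d_{m-1})\end{pmatrix},
\end{equation}
under the assumptions
\begin{equation}\label{assumptions}
|a|\le1,\quad|d_i|\le2,\quad d_{i+1}-d_i\ge\gamma,\quad
|z_i|\ge\eta,\quad\|z\|\le2.
\end{equation}
In particular $\|H\|\le4$. As in~\cite{GE}, the eigenvalues of $H$ are the
zeros of
\[
f(x)=x-a+\sum_i\frac{z_i^2}{d_i-x},
\]
and $\lambda_1<d_1<\lambda_2<\dots<d_{m-1}<\lambda_m$. We have $f'\ge1$.
The normalized eigenvectors form the orthogonal matrix $W$ whose column $j$ is
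\[
f'(\lambda_j)^{-1/2}
\Bigl(1,\frac{z_1}{\lambda_j-d_1},\dots,
\frac{z_{m-1}}{\lambda_j-d_{m-1}}\Bigr)^\T.
\]
The next lemma says how far the eigenvalues may be moved in this formula.

\begin{lemma}\label{perturb}
Suppose that~(\ref{assumptions}) holds, and that for each $j$
\begin{equation}\label{tolerance}
|x_j-\lambda_j|\le\eta^4\gamma,\qquad
\bigl|s_j\sqrt{f'(\lambda_j)}-1\bigr|\le\eta.
\end{equation}
Let $\tilde W$ have the columns
$s_j\bigl(1,z_1/(x_j-d_1),\dots,z_{m-1}/(x_j-d_{m-1})\bigr)^\T$.

Then $|\lambda_j-d_i|\ge\eta^3\gamma$ for all $i$ and $j$, and
$\|\tilde W-W\|\le3\eta\sqrt m$.
\end{lemma}

\begin{proof}
Let $\tau$ be the distance from $\lambda_j$ to a nearest pole.
The other poles are at distance at least $\gamma/2$. So $f(\lambda_j)=0$ gives
$\eta^2/\tau\le5+8/\gamma\le13/\gamma$, whence $\tau\ge\eta^3\gamma$.
By~(\ref{tolerance}), each entry of $\tilde W$ now has relative error at most
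$(1+\eta)/(1-\eta)-1\le3\eta$. The Frobenius norm of $W$ is $\sqrt m$.
\end{proof}

The last lemma of this section controls Newton's method when the derivative
is replaced with a divided difference $f[x,y]=(f(y)-f(x))/(y-x)$.

\begin{lemma}\label{newton}
Suppose that $\lambda$ is a zero of $f$, that $\tau=\min_i|\lambda-d_i|$,
and that $x\ne y$ both lie within $\rho\tau$ of $\lambda$, where
$\rho\le1/50$.

Then $f[x,y]\ge1$, and
\[
\Bigl|x-\frac{f(x)}{f[x,y]}-\lambda\Bigr|
\le\frac{|x-\lambda|\,|y-\lambda|}{\tau},\qquad
\Bigl|\frac{f'(\lambda)}{f[x,y]}-1\Bigr|\le3\rho.
\]
\end{lemma}

\begin{proof}
We have $f[x,y]=1+\sum_iz_i^2/((d_i-x)(d_i-y))$, and all terms are positive.
Therefore $f[x,\lambda]/f[x,y]$ is a weighted mean of $1$ and the numbers
$(d_i-y)/(d_i-\lambda)$, all of which lie within $|y-\lambda|/\tau$ of $1$.
Since $f(x)=(x-\lambda)f[x,\lambda]$, the first bound follows.
Similarly, $f'(\lambda)/f[x,y]$ is a weighted mean of numbers in
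$[(1-\rho)^2,(1+\rho)^2]$.
\end{proof}

\section{Fast algorithms}\label{fast}

Subsections~\ref{encoded}--\ref{merge} construct one level of the
divide-and-conquer method, and Subsection~\ref{tridiagonal} assembles the
levels. Subsection~\ref{short} treats rounded arithmetic, and
Subsection~\ref{analysis} returns to the transform~(\ref{transform}).
Throughout, $h$ and $K$ are related to $P$ by~(\ref{hK}),
so that $\ln K=O(\ln P)$.

\subsection{Operations on encoded vectors}\label{encoded}

Partition a finite set $X\subset\mathbb R$ into \emph{runs}, each consisting
of at most $K$ consecutive elements. The \emph{encoding} of
$u\in\mathbb R^X$ is the list of the polynomials $[u]_R$, one for each run $R$,
stored by their coefficients. Unless we specify otherwise, every run but the
last has exactly $K$ elements. By Lemma~\ref{standard}, encoding or decoding
a vector of length $m$ takes
\begin{equation}\label{conversion}
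O\bigl(m\,(\ln(2\min(m,K)))^2\bigr)
\end{equation}
operations.

We call a linear map \emph{$m$-cheap} if, after a precomputation of
$O(m(\ln P)^2)$ operations whose result occupies $O(m)$ words, it can be
applied in $O(m\ln P)$ operations, with input and output vectors both encoded.
A composition of a bounded number of $m$-cheap maps is $m$-cheap.
The following lemma lists the elementary examples.

\begin{lemma}\label{elementary}
Suppose that $X'\subseteq X$ and $|X|\le m$, and that each of the two sets
is partitioned into at most $\lceil m/K\rceil$ runs.

Then the following maps are $m$-cheap:
\begin{enumerate}
\item[(a)] restriction from $X$ to $X'$, or extension by zeros from $X'$ to
$X$, combined with a fixed diagonal scaling (for $X'=X$ this includes a change
of partition);
\item[(b)] summation of the entries of a vector;
\item[(c)] addition of two vectors on $X$, or of a scalar to every entry.
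\end{enumerate}
\end{lemma}

\begin{proof}
For~(a), consider an input run $R$ that meets an output run $R'$.
Let $\varphi$ equal the scaling on $R\cap R'$ and vanish on the rest of $R'$.
The output polynomial for $R'$ is the sum over such $R$ of
$[\varphi\,[u]_R]_{R'}$. We precompute $[\varphi]_{R'}$ and $D_{R'}$, and
use~(\ref{product}). Since runs consist of consecutive elements, at most
$2\lceil m/K\rceil$ pairs of runs meet. The degrees are at most
$k=\min(m,K)$, and $k\lceil m/K\rceil\le2m$. Lemma~\ref{standard} gives
the costs.

For~(b), formula~(\ref{lagrange}) shows that the sum over a run $R$ is the
coefficient of $t^{|R|-1}$ in $[D_R'u]_R$, which~(a) provides.
Part~(c) is addition of coefficients.
\end{proof}

\subsection{Cauchy matrices}

The next lemma shows that Cauchy matrices are cheap as well, up to a small
error. The algorithm makes one sweep in each direction, as does that of Yarvin
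and Rokhlin~\cite{YR}. We use rational functions in place of their
exponentials, so that every step has the form~(\ref{product}).

\begin{lemma}\label{cauchy}
Suppose that $X$ and $Y$ are disjoint subsets of $[-8,8]$, that
$m=|X|+|Y|\le1/h$, and that distinct points of $X\cup Y$ are at least $h$
apart.

Then there is an $m$-cheap map within $h^3$, in operator norm, of the matrix
$(1/(x-y))_{x\in X,\,y\in Y}$.
\end{lemma}

\begin{proof}
Divide $X\cup Y$ into $M=\lceil m/K\rceil$ runs. Let $X_r$ and $Y_r$ be the
parts of run $r$ in $X$ and $Y$, and let $c_r$ be the midpoint of the gap
between runs $r$ and $r+1$. Given $u\in\mathbb R^Y$, define
\[
g_r(t)=\sum_{y\in Y_r}\frac{u_y}{t-y},\qquad F_0=0,\qquad
F_r=\Pi_{c_r}(F_{r-1}+g_r)\quad(1\le r<M).
\]
The poles of $F_{r-1}+g_r$ lie to the left of $c_r$, so $F_r$ is well defined.
The mirror image of this construction gives $F^*_{M+1}=0$ and functions
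$F^*_M,\dots,F^*_2$, where $F^*_r$ accounts for $g_r+\dots+g_M$.
The output at $x\in X_r$ is
\begin{equation}\label{output}
F_{r-1}(x)+g_r(x)+F^*_{r+1}(x).
\end{equation}

We first count operations. By~(\ref{lagrange}) and~(\ref{projection}),
each of $g_r$, $F_r$, and $F_r^*$ has a denominator that does not depend on
$u$, so we compute only numerators. Lemma~\ref{elementary}(a) gives the
numerators $[D_{Y_r}'u]_{Y_r}$ of the $g_r$. If $N/D$ is $F_{r-1}$ or $g_r$,
its contribution to the numerator of $F_r$ is $[\varphi N]_{c_r+\Sigma}$, with
$\varphi=D_{c_r-\Sigma}/D$. If $N/D$ is a term of~(\ref{output}), its
contribution to the output polynomial is $[\varphi N]_{X_r}$, with
$\varphi=1/D$. In each case $D$ has no zero on the set in question. We
precompute the interpolant of $\varphi$ by evaluation and interpolation, and
then use~(\ref{product}). Finally, Lemma~\ref{elementary}(a) restores the usual
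partition of $X$. There are $O(M)$ steps, each of degree at most $\min(m,K)$,
since $\Sigma$ is not used when $m\le K$. So the map is $m$-cheap.

For the error, let $u$ be the coordinate vector of $y\in Y_s$, and let
$G(t)=1/(t-y)$. The output is exact on $X_s$. We have $F_s=\Pi_{c_s}G$ and,
for $r>s$,
\[
F_r-G=\Pi_{c_r}(F_{r-1}-G)+(\Pi_{c_r}G-G).
\]
Lemma~\ref{walsh} and~(\ref{hardy}) give, by induction,
$\|F_r-G\|_{c_r}\le(r-s+1)\,3^{-4P}h^{-1/2}$.
Every $x\in X_{r+1}$ satisfies $x-c_r\ge h/2$, so by~(\ref{hardy}) the error
at $x$ is at most $m\,3^{-4P}/h$. Points to the left of run $s$ are treated
symmetrically. The error in operator norm is thus at most
$m^2\,3^{-4P}/h\le(8/81)^P\le h^3$.
\end{proof}

\subsection{Diagonalization of arrowhead matrices}\label{merge}

The next lemma provides one step of the recursion. The zeros of $f$ are found
by bisection of exponents followed by Newton's method, a familiar strategy
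(compare~\cite{BP}).

\begin{lemma}\label{step}
Suppose that the assumptions of Subsection~\ref{arrow} hold, and that
$h\le\eta^6\gamma$.

Then:
\begin{enumerate}
\item[(a)] In $O(m(\ln P)^3)$ operations we can compute numbers
$\tilde\lambda_j$ with $|\tilde\lambda_j-\lambda_j|\le h$, and numbers $s_j$
as in~(\ref{tolerance}).
\item[(b)] Given $x_j$ and $s_j$ as in~(\ref{tolerance}), there are $m$-cheap
maps within $n\eta$ of $W$ and of $W^\T$. Here vectors indexed by the columns
of $W$ are encoded on $\{x_j\}$, and vectors indexed by its rows consist of a
scalar and a vector encoded on $\{d_i\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose one point in each of the $m$ intervals into which the poles divide
$[-8,8]$, at distance at least $h$ from the poles. By Lemma~\ref{cauchy}
and~(\ref{conversion}), we can evaluate $f$ at all these points with error at
most $4h^3$ in $O(m(\ln P)^2)$ operations, including the precomputation.
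Call this a round. We show that $O(\ln P)$ rounds suffice, even if the errors
are as large as $5h^3$. The searches for the zeros run simultaneously.
We describe the search for one zero $\lambda$, whose distance to the nearest
pole is $\tau$. Note that $h/\eta^3\le\eta^3\gamma\le\tau\le6$.

The first stage finds a point within $\tau/100$ of $\lambda$.
If a computed value of $f(x)$ has magnitude at most $5h^3$, then
$|x-\lambda|\le10h^3$, because $f'\ge1$, and the stage ends.
Otherwise the computed sign is correct. For a zero between two poles, a test
at their midpoint identifies the nearer one; for an extreme zero it is already
known. We now have a bracket $[t_1,t_2]$ for $\tau$, where $t_1=\eta^3\gamma$,
and $t_2$ is half the distance between the two poles or, for an extreme zero,
$6$. A test at distance $\sqrt{t_1t_2}$ from the nearer pole halves
$\ln(t_2/t_1)$, which is initially $O(P)$. After $O(\ln P)$ rounds,
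$t_2\le1.01\,t_1$, and the point at distance $t_1$ has the required accuracy.

The second stage repeatedly replaces $x$ with $x-\tilde f/\tilde g$, where
$\tilde f$ and $\tilde g$ are the computed values of $f(x)$ and
$g=f[x,x+h]$. Let $e=|x-\lambda|\le\tau/100$. We have
$|\tilde g-g|\le10h^2$, and Lemma~\ref{newton} gives $g\ge1$ and
$|f(x)/g|\le2e\le1$. Hence
\[
|\tilde f/\tilde g-f(x)/g|\le10h^3+20h^2\le h/4.
\]
By Lemma~\ref{newton}, the new error is at most
\[
e(e+h)/\tau+h/2\le\max(4e^2/\tau,\;h),
\]
with $h/4$ to spare. So $4e/\tau$, initially at most $1/25$, is at least
squared at each step until $e\le h$, and thereafter $e\le h$ persists.
After $O(\ln P)$ steps we set $\tilde\lambda_j=x$ and $s_j=\tilde g^{-1/2}$,
with $\tilde g$ computed at this final $x$. The last bound of
Lemma~\ref{newton}, with $\rho=2\eta^3$, gives
$|s_j^2f'(\lambda)-1|\le7\eta^3$.

(b) The product $\tilde W^\T(u_0,u)$ has the entries
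\[
s_j\Bigl(u_0+\sum_i\frac{z_iu_i}{x_j-d_i}\Bigr).
\]
The product $\tilde Wy$ has first entry $\sum_js_jy_j$ and remaining entries
$-z_i\sum_js_jy_j/(d_i-x_j)$. By Lemma~\ref{perturb}, the $x_j$ interlace the
$d_i$ and are at least $\eta^3\gamma/2\ge h$ away from them.
So Lemmas~\ref{elementary} and~\ref{cauchy} apply. Since $s_j\le2$ and
$|z_i|\le2$, the resulting maps are within $3\eta\sqrt m+4h^3\le n\eta$ of
$W^\T$ and $W$.
\end{proof}

\subsection{Diagonalization of tridiagonal matrices}\label{tridiagonal}

The following theorem is our main result. The recursion in its proof is that
of~\cite{GE}, with deflation replaced by a graded separation of the
eigenvalues.

\begin{theorem}\label{main}
Suppose that $n\ge10$, that $0<\epsilon\le1/10$, and that $T$ is a tridiagonal
real symmetric $n\times n$ matrix. Let $\ell=\ln\ln(n/\epsilon)$.

Then there are a real orthogonal matrix $Q$ and a real diagonal matrix
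$\Lambda$, with nondecreasing diagonal, such that
\begin{equation}\label{backward}
\|T-Q\Lambda Q^\T\|\le\epsilon\,\|T\|,
\end{equation}
and a deterministic algorithm in exact real arithmetic
\begin{enumerate}
\item computes $\Lambda$, and a table representing $Q$, in
$O(n(\ln n)\,\ell^3)$ operations;
\item given the table and any $v\in\mathbb R^n$, computes $Qv$ and $Q^\T v$
with errors of norm at most $\epsilon\|v\|$, in $O(n(\ln n)\,\ell)$ operations.
\end{enumerate}
The algorithm uses $O(n\ln n)$ words. All implied constants are absolute.
\end{theorem}

\begin{proof}
We may assume that $T\ne0$, and scale it so that the largest magnitude of an
entry lies in $[1/6,1/3]$. Then $1/6\le\|T\|\le1$.

\emph{Blocks and parameters.}
We form a tree of \emph{blocks} of indices, with root $\{1,\dots,n\}$.
The \emph{pivot} of a block is a middle index, and its children are the
nonempty intervals on the two sides of the pivot. The greatest depth $L$
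satisfies $L<n$ and $L=O(\ln n)$. Let $T_B$ be the principal submatrix on a
block $B$. For $i\notin B$, let $t_{B,i}$ be the restriction to $B$ of column
$i$ of $T$. For each $B$, at most two of these vectors are nonzero.

By repeatedly squaring $1/2$, find a power of two $\eta$ with
$(\epsilon/n)^8<\eta\le(\epsilon/n)^4$. Set
\begin{equation}\label{schedule}
\gamma_k=\eta^{5(L-k)+1}\quad(0\le k\le L),\qquad h=2^{-P}=\eta^6\gamma_0.
\end{equation}
Then $P=O((\ln n)\ln(n/\epsilon))$, and so $\ln P=O(\ell)$.

\emph{The precomputation.}
We work from the leaves to the root. For each block $B$, we define an exactly
orthogonal matrix $Q_B$, which is never formed. We compute approximate
eigenvalues $\tilde\lambda_j$ and approximations to the nonzero vectors
$Q_B^\T t_{B,i}$. A block of one index has $Q_B=(1)$, and $\tilde\lambda_1$ is
its diagonal entry. For a block $B$ of size $m\ge2$ at depth $k$, with pivot
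$i_0$, there are four steps.

\begin{enumerate}
\item Merge the approximate eigenvalues of the children into a list
$\mu_1\le\dots\le\mu_{m-1}$. Put $d_1=\mu_1$ and
$d_i=\max(\mu_i,d_{i-1}+\gamma_k)$, so that
$0\le d_i-\mu_i\le(i-1)\gamma_k$.
The $d_i$ that come from a child $B'$ are called the \emph{nodes} of $B'$,
and form the set $X_{B'}$.
\item Let $\zeta$ consist of the entries of $Q_{B'}^\T t_{B',i_0}$ for the
children $B'$, in the order of the merged list. Obtain $z$ from the computed
approximation to $\zeta$ by replacing each entry of magnitude less than $\eta$
with $\eta$.
\item Apply Lemma~\ref{step}(a), with $\gamma=\gamma_k$, to the
matrix~(\ref{H}) with $a=T_{i_0,i_0}$. Call this matrix $H_B$, and its
eigenvector matrix $W_B$. Let $V_B$ be the orthogonal matrix whose first column
is the coordinate vector of $i_0$, and whose other columns are those of the
$Q_{B'}$, extended by zeros and ordered as in the merged list.
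Define $Q_B=V_BW_B$.
\item Each $V_B^\T t_{B,i}$ consists of $T_{i_0,i}$ and the entries of the
vectors $Q_{B'}^\T t_{B',i}$, which are zero or have been approximated already.
Approximate $Q_B^\T t_{B,i}$ by encoding, applying Lemma~\ref{step}(b) with
$x_j=\tilde\lambda_j$, and decoding.
\end{enumerate}
The nodes of the root are its numbers $\tilde\lambda_j$. We let $\Lambda$ have
these on its diagonal, and let $Q$ be the matrix $Q_B$ of the root.

\emph{The backward error.}
We verify by induction that~(\ref{assumptions}) holds in step~3, and that
every block $B$ at depth $k$ satisfies
\begin{equation}\label{residual}
\|Q_B^\T T_BQ_B-\diag(X_B)\|\le4n^2\eta\,(L-k+1).
\end{equation}
By step~1, each node of $B$ is within $n\eta$ of the corresponding eigenvalue
of $H_B$ (or of the diagonal entry, if $B$ has one index).
This proves~(\ref{residual}) for blocks of one index.

Suppose that the claims hold for the descendants of $B$. The right side
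of~(\ref{residual}) is at most $4n^3\eta<1$, so $|d_i|\le2$.
The blocks at any one depth are disjoint, so together they apply a linear map
within $n\eta$ of an orthogonal map. A composition of at most $n$ such maps
has error at most
\begin{equation}\label{accumulate}
(1+n\eta)^n-1\le\tfrac32n^2\eta.
\end{equation}
Column $i_0$ of $T$ has norm at most $1$. Hence $\|\zeta\|\le1$, and the
computed approximation to $\zeta$ has error at most $2n^2\eta$. Thus
\[
\|z-\zeta\|\le2n^2\eta+2\eta\sqrt n\le3n^2\eta,
\]
and~(\ref{assumptions}) holds. Since $T$ has no entries linking the two
children,
\[
V_B^\T T_BV_B=\begin{pmatrix}a&\zeta^\T\\ \zeta&\diag(d_i)+E\end{pmatrix},
\]
where $E$ is, up to a permutation, the direct sum of the residuals of the
children. So the residual of $B$ has norm at most
$\|E\|+3n^2\eta+n\eta$, which proves~(\ref{residual}).
At the root, $4n^3\eta\le\epsilon/12$, and~(\ref{backward}) follows.

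\emph{The products.}
For a block $B$ of size at least $2$ at depth $k\ge1$, the nodes differ from
the eigenvalues of $H_B$ by at most
\[
h+(n-1)\gamma_{k-1}\le n\eta^5\gamma_k\le\eta^4\gamma_k.
\]
At the root they differ by at most $h\le\eta^4\gamma_0$.
We may therefore take the \emph{nodes} of $B$ as the points $x_j$ in
Lemma~\ref{step}(b). The output of each block is then encoded on a subset of
the poles of its parent; this is the purpose of~(\ref{schedule}).
The table holds the precomputed data for these maps, and for the maps of
Lemma~\ref{elementary}(a) between each $X_{B'}$ and the poles of the parent
of $B'$.

To compute $Q^\T v$, let $v_B$ be the restriction of $v$ to $B$, and proceed
from the leaves to the root. Suppose that we have the approximations to
$Q_{B'}^\T v_{B'}$, encoded on $X_{B'}$, for the children of $B$.
Extend them by zeros to $\{d_i\}$, add them, adjoin the scalar $v_{i_0}$, and
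apply the approximation to $W_B^\T$. The result approximates $Q_B^\T v_B$ and
is encoded on $X_B$. We decode only at the root.
To compute $Qv$, encode $v$ on the nodes of the root and proceed downward.
At each block, apply the approximation to $W_B$, output the scalar as entry
$i_0$, and restrict the encoded part to the nodes of each child.
For a block of one index, the encoding is the entry itself.
By~(\ref{accumulate}), the errors are at most $\epsilon\|v\|$.

\emph{The costs.}
A block of size $m$ requires $O(m\ell^3)$ operations of precomputation,
$O(m)$ words in the table, and $O(m\ell)$ operations for each vector.
The sizes of all blocks sum to $O(n\ln n)$. By~(\ref{conversion}), the single
encoding or decoding at the root costs $O(n(\ln n)\ln K)=O(n(\ln n)\ell)$.
Temporary storage is $O(n\ln n)$, by Lemma~\ref{standard}.
\end{proof}

\begin{remark}\label{faster}
If polynomials of degree $k$ can be multiplied in $O(k(\ln k)^\theta)$
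operations, the counts in Lemma~\ref{standard} become $O(k(\ln k)^\theta)$ and
$O(k(\ln k)^{1+\theta})$. The factors $\ell^3$ and $\ell$ in
Theorem~\ref{main} then become $\ell^{2+\theta}$ and $\ell^\theta$.
For exact complex arithmetic with suitable roots of unity supplied, the
preprints~\cite{OA} and~\cite{YL} give $\theta=1-10^{-13}$ and $\theta=0.997$,
respectively. Nothing else here depends on them.
\end{remark}

\begin{remark}
Theorem~\ref{main} also holds for real symmetric matrices with $T_{j,k}=0$
for $|j-k|>\nu$, with constants depending on $\nu$; these correspond to
recurrences with $2\nu+1$ terms. To split an interval of indices, take its
$\nu$ middle indices (or all of them, if there are fewer) as pivots one after
another. Every block then has at most two children, which $T$ does not link,
and at most $3\nu$ nonzero vectors $t_{B,i}$. Moreover $L<n$ and
$L=O(\nu\ln n)$. Apart from the initial scaling, these are the only
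consequences of tridiagonality that the proof uses.
\end{remark}

\subsection{Words of logarithmic length}\label{short}

Encodings can be very ill-conditioned, and we do not claim the bounds of
Theorem~\ref{main} for short words. This subsection shows that short words
cost only a few more factors of $\ell$. We first need a substitute for
Lemma~\ref{cauchy}. It handles distant points by the adaptive multipole
method~\cite{CGR}, and nearby points by Lemma~\ref{stable}.

\begin{lemma}\label{stablecauchy}
Suppose that $X$ and $Y$ are as in Lemma~\ref{cauchy}, and that $\|u\|\le1$.

Then the vector $\bigl(\sum_{y\in Y}u_y/(x-y)\bigr)_{x\in X}$ can be computed
with an error of norm at most $h^3$ in $O(m(\ln P)^4)$ fixed-point operations
on words of $O(P)$ bits, using $O(m\ln 2m)$ words.
\end{lemma}

\begin{proof}
Each output below is a sum of $2^{O(P)}$ separately computed terms. It is
enough to compute each term with error $2^{-AP}$, for a large constant $A$.

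First suppose that $m\le2P^4$. Split the points into halves at the midpoint
$c$ of a gap, and treat the pairs within each half recursively.
For $x$ and $y$ on opposite sides, $1/(x-y)=\pm1/(s+t)$, where $s$ and $t$ are
their distances from $c$; we treat the two signs separately.
Split the points into halves again, now according to their distance from $c$,
at a median distance $\rho$. Treat the pairs within each half by recursion on
this second splitting. The remaining pairs have distances $s\le\rho\le t$, and
\[
\frac1{s+t}=\frac1{t+\rho/2}\cdot\frac1{1-\alpha\beta},\qquad
\alpha=\frac12-\frac s\rho,\qquad\beta=\frac\rho{t+\rho/2}.
\]
Here $|\alpha|\le1/2$, $|\beta|\le2/3$, and $t\ge h/2$.
So Lemma~\ref{stable}(c) applies, whichever of the two points belongs to $Y$.
Both recursions have depth $O(\ln P)$, and the cost is $O(m(\ln P)^4)$.

Now suppose that $m>2P^4$. For a half-open interval $I$, let $3I$ and $5I$ be
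its concentric dilates. Starting from $[-16,16)$, bisect each interval $I$ for
which $5I$ contains more than $P^4$ points. All resulting intervals have length
at least $h$, so the tree has depth $O(P)$. At most $5m/P^4$ intervals are
bisected at each depth. So the tree has $O(m/P^3)$ intervals, and it can be
built by binary searches in $O(m)$ operations.
Given $x$ and $y$, consider the intervals containing them at the depth of the
larger of their two leaves. Call the pair \emph{near} if these intervals are
equal or adjacent, and \emph{far} otherwise.

For a near pair, the smaller leaf $J$ lies in $3I$, where $I$ is the larger
leaf. If $|J|\le|I|/4$, the parent $J^+$ of $J$ would satisfy
$5J^+\subseteq5I$. This is impossible, since $J^+$ was bisected and $I$ was
not. Hence each leaf is near only $O(1)$ leaves. Two leaves contain at most
$2P^4$ points, so the first case handles all near pairs in $O(m(\ln P)^4)$
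operations.

For a far pair, there is a first depth at which the intervals $I\ni x$ and
$J\ni y$ are neither equal nor adjacent. Both are in the tree, each $I$ has at
most three such partners $J$, and all pairs in $I\times J$ are far.
If $c_I$ and $c_J$ are the centers, then
\[
\frac1{x-y}=\sum_{l\ge0}
\frac{\bigl((y-c_J)-(x-c_I)\bigr)^l}{(c_I-c_J)^{l+1}}.
\]
The ratio of this series has magnitude at most $1/2$, so $q=O(P)$ terms
suffice. On each interval $I$ use the variable $(x-c_I)/|I|$.
Compute $q$ moments for each leaf by Lemma~\ref{stable}(a), and convert them
directly to moments for each ancestor. Convert the moments of each $J$ to a
polynomial on each partner $I$. Re-expand these polynomials directly on each
descendant leaf, add them, and evaluate by Lemma~\ref{stable}(b).
By the binomial theorem, each conversion is a $q\times q$ matrix with entries
of size $2^{O(P)}$, which can be generated and applied in $O(P^2)$ operations.
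Each contribution passes through only three conversions, so $O(P)$ bits
suffice. There are $O(P)$ conversions for each interval, costing $O(m)$ in
all. The work at the leaves costs $O(m(\ln P)^2)$.
\end{proof}

The following theorem is the counterpart of Theorem~\ref{main} for rounded
arithmetic.

\begin{theorem}\label{finite}
Suppose that $n$, $\epsilon$, $T$, and $\ell$ are as in Theorem~\ref{main}.

Then the conclusions of Theorem~\ref{main} hold, with $O(n(\ln n)\,\ell^5)$
operations in item~1 and $O(n(\ln n)\,\ell^4)$ in item~2, for an algorithm that
scales $T$ and $v$ by powers of two and then works in fixed-point arithmetic
on words of $O(\ln(n/\epsilon))$ bits.
\end{theorem}

\begin{proof}
We make three changes in the proof of Theorem~\ref{main}.
First, we replace~(\ref{schedule}) with $\gamma_k=\eta$ for all $k$ and
$h=\eta^7$, so that $P=O(\ln(n/\epsilon))$.
Second, we store vectors by their entries, and use Lemma~\ref{stablecauchy} in
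place of Lemma~\ref{cauchy}.
Third, we take $x_j=\tilde\lambda_j$ in every use of $\tilde W$. This choice
satisfies~(\ref{tolerance}), and it is allowed because there are no longer
encodings to be matched between a block and its parent.
The nodes are still within $n\eta$ of the eigenvalues of $H_B$, which is all
that~(\ref{residual}) requires of them.

Outside Lemma~\ref{stablecauchy}, all numbers have magnitude $2^{O(P)}$,
and all divisors and radicands have magnitude at least $2^{-O(P)}$.
So with $O(P)$ bits, the values of $f$ have errors at most $5h^3$, and rounding
adds at most $h/4$ to a Newton step. The proof of Lemma~\ref{step}(a) allows
for both. The geometric means and the $s_j$ acquire relative errors at most
$h$, which affects neither the $O(\ln P)$ bound on the number of rounds
nor~(\ref{tolerance}).

Scale $v\ne0$ so that $1/2\le\|v\|\le1$. A product of $\tilde W$ or
$\tilde W^\T$ with a vector of norm at most $2$ is computed with error at most
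$h$. There are $n$ blocks, so these errors add at most $2nh$
to~(\ref{accumulate}), and the total remains below the bound $2n^2\eta$ used
above. Truncating the entries of $T$ and $v$ toward zero changes each by at
most $h$ in norm, and the final estimates have room for this.
A round or a product for a block of size $m$ costs $O(m\ell^4)$ operations,
and the precomputation takes $O(\ell)$ rounds for each block.
\end{proof}

\subsection{Analysis and synthesis}\label{analysis}

The first corollary restates the theorems with the error bounds used
in~\cite{Ty}.

\begin{corollary}\label{forward}
Suppose that $n$, $\epsilon$, and $T$ are as in Theorem~\ref{main}, and that
$T$ has distinct eigenvalues, with least distance $\delta_T$.

Then there is an orthogonal matrix $U$ of eigenvectors of $T$ such that we can
compute the eigenvalues to precision $\|T\|\epsilon$, and $Uv$ and $U^\T v$,
for any $v$, with errors of norm at most $\|T\|\,\|v\|\,\epsilon/\delta_T$.
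The costs are those of Theorem~\ref{main} in exact arithmetic, and those of
Theorem~\ref{finite} in rounded arithmetic.
\end{corollary}

\begin{proof}
Use either theorem with $\epsilon'=\epsilon/(2n)$. By Weyl's inequality,
$\Lambda_{j,j}$ is within $\epsilon'\|T\|$ of the $j$th eigenvalue
$\lambda_j$ of $T$. So column $q_j$ of $Q$ satisfies
$\|(T-\lambda_j)q_j\|\le2\epsilon'\|T\|$, and its component orthogonal to the
normalized eigenvector $u_j$ has norm at most $2\epsilon'\|T\|/\delta_T$.
Choose the sign of $u_j$ so that $u_j^\T q_j\ge0$. Then
$\|q_j-u_j\|\le3\epsilon'\|T\|/\delta_T$, whence
$\|Q-U\|\le3\sqrt n\,\epsilon'\|T\|/\delta_T$.
The claim follows, since $\|T\|/\delta_T\ge1$ and $3\sqrt n+1\le2n$.
\end{proof}

Now let $p_0=1,p_1,\dots,p_n$ be orthonormal polynomials for a probability
measure on the real line, and let $T$ be the $n\times n$ matrix of their
recurrence coefficients. Let $x_1<\dots<x_n$ be the zeros of $p_n$, and let
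$w_1,\dots,w_n$ be the Christoffel numbers. By~\cite{GW}, the $x_j$ are the
eigenvalues of $T$, and $U_{k,j}=\sqrt{w_j}\,p_k(x_j)$ defines an orthogonal
matrix of eigenvectors. Thus~(\ref{transform}) reads
\begin{equation}\label{scaled}
\sqrt{w_j}\,\alpha_j=(U^\T\beta)_j.
\end{equation}
We measure $\beta$ in the Euclidean norm, and $\alpha$ in the quadrature norm
$(\sum_jw_j\alpha_j^2)^{1/2}$.

To use~(\ref{scaled}), we need the signs of the columns of $U$, and we need
the $w_j$ to relative precision. The last corollary shows that small
Christoffel numbers affect only the precomputation.

\begin{corollary}\label{polys}
Suppose that $n\ge10$ and $0<\epsilon\le1/10$. Suppose that we are given $T$,
together with positive numbers $\delta\le\delta_T/\|T\|$ and
$\omega\le\min_jw_j$.

Then, in exact arithmetic, a precomputation of
\[
O\Bigl(n\,(\ln n)\Bigl(\ln\ln\frac n{\epsilon\delta\omega}\Bigr)^3\Bigr)
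\]
operations yields the $x_j$ to precision $\|T\|\epsilon$ and the $w_j$ to
relative precision $\epsilon$. Each subsequent synthesis or analysis, with
relative error at most $\epsilon$ in the norms above, takes
\[
O\Bigl(n\,(\ln n)\,\ln\ln\frac n{\epsilon\delta}\Bigr)
\]
operations. The memory is $O(n\ln n)$ words.
\end{corollary}

\begin{proof}
Use Corollary~\ref{forward} twice, with the precisions $\epsilon\delta/(10n)$
and $\epsilon\delta\omega/(10n)$. This gives the $x_j$. For some diagonal
matrices of signs $E_1$ and $E_2$, it also lets us apply $UE_1$ and $UE_2$,
and their transposes, with relative errors $\epsilon/(10n)$ and
$\epsilon\omega/(10n)$, respectively.

The first row of $U$ has the entries $\sqrt{w_j}\ge\omega$.
Applying $(UE_2)^\T$ to the first coordinate vector therefore determines
$E_2$, and gives each $\sqrt{w_j}$ with relative error at most $\epsilon/100$.
Next, apply $UE_2$ and then $(UE_1)^\T$ to the vector of ones.
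The result is the diagonal of $E_1E_2$, with error at most
$3\sqrt n\,\epsilon/(10n)<1$, and this determines $E_1$.
By~(\ref{scaled}), each synthesis or analysis now consists of a diagonal
scaling and one product with $(UE_1)^\T$ or $UE_1$.
\end{proof}

\begin{remark}
The algorithms of~\cite{Ty} for zeros and linear combinations of Bessel
functions use the tridiagonal eigensolver only to find eigenvalues and to
apply $U^\T$. Corollary~\ref{forward} can be substituted in those steps.
The conditions on truncation and conditioning in~\cite{Ty} remain as they are.
\end{remark}

\end{document}
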